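# Representing Continuous Piecewise-Linear Functions by Decision Trees: Size and Depth from Arity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The arity of a continuous piecewise-linear function $F\colon\mathbb R^n\to\mathbb R$ is the least number $a$ such that $F$ is a linear combination of maxima of at most $a$ affine-linear functions. Let $F$ have $q\ge2$ distinct affine-linear pieces. We study decision trees with affine-linear tests and leaves that compute $F$ exactly on all of $\mathbb R^n$. We prove that their minimal depth and the logarithm of their minimal size are both polynomially related to $a+\log q$, independently of $n$. Every such tree has at least $2^{\lfloor a/2\rfloor}$ leaves, and the base $\sqrt2$ is optimal. Consequently, a tree with $L$ leaves that computes a continuous function on $\mathbb R^n$ can be replaced by a tree of depth polylogarithmic in $L$. Without continuity this is false.

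**Index Terms**

Continuous piecewise-linear functions, arity, linear decision trees, hyperplane arrangements, virtual polytopes.

## I. Introduction

A continuous piecewise-linear (CPWL) function $F\colon\mathbb R^n\to\mathbb R$ can be given by a formula or by a case distinction. A standard formula is

$$F=\sum_{i\in I}e_i\max(F_{i,1},\dots,F_{i,a}),\tag{1}$$

with a finite set $I$, real numbers $e_i$ and affine-linear functions $F_{i,j}$. By [1], one can always take $a=n+1$, and by [2], [3], the function $\max(0,x_1,\dots,x_n)$ needs that many arguments. We call the least possible $a$ the *arity* of $F$. Koutschan, Ponomarchuk and Schicho [4] determined the arity from iterated jumps of $\nabla F$ along flags, and used it to bound the depth of ReLU networks for $F$. Two hidden layers have since been shown to suffice for every CPWL function [5], [6], so large arity does not force a deep network. We show that arity governs the cost of case distinctions instead.

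A case distinction is formalized by a *linear decision tree*, also called an oblique model tree. It branches on signs of affine-linear functions and ends in an affine-linear formula. Such trees are used, for instance, to evaluate piecewise-affine control laws [7]. Let $L(F)$ and $D(F)$ be the minimal number of leaves and the minimal depth of a tree that computes $F$ exactly on $\mathbb R^n$. Let $q$ be the number of distinct affine-linear pieces of $F$.

Point location gives $D(F)=O(n^2\log(n+1)\log q)$ [8], [9], and randomization makes the dependence on $n$ almost linear [10]. These bounds grow with the dimension. Lower bounds are known for the maximum and for polyhedral membership problems, see [11], [12] for the depth and [13]–[15] for the size. This raises the question: which invariants of an arbitrary CPWL function determine the size and the depth of its best trees?

Up to a polynomial in the depth and in the logarithm of the size, the two numbers $a$ and $q$ suffice. For every CPWL function on $\mathbb R^n$ that is not affine-linear, Theorem V.2 gives

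$$\max(\lfloor a/2\rfloor,\log q)\le\log L(F)\le a^5\log^3q,\tag{2}$$

$$\max(a-1,\log q)\le D(F)\le c\,a^8\log^6q.\tag{3}$$

Here $c$ is an absolute constant, and all logarithms have base 2. The lower bound in (2) extends, for linear tests, the exponential size bounds for the maximum [13], [14] to all CPWL functions of large arity. The upper bounds contain no $n$; we do not claim that their exponents are optimal. Together, the two results give $D(F)=O(\log^{14}L(F))$, so *continuous trees can always be balanced*. In contrast, the indicator function of an orthant has a tree with $n+1$ leaves but needs depth $n$ [11].

The proofs treat $a-1$ as the degree of a polynomial in signs, in the sense of Varchenko and Gelfand [16]. From this viewpoint, (3) is an analogue of the Nisan–Szegedy theorem for Boolean functions [17]. As in the argument of Nisan and Smolensky, see [18], we remove the monomials of top degree stage by stage. The difficulty is that our signs are not independent variables, so monomials can merge and cancel on a subspace. We handle this by a halving argument, similar in spirit to the doubling argument of [19]. The lower bound in (2) uses lower links from polyhedral Morse theory [20] and the convex chain of a virtual polytope [21].

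The paper is organized as follows. Section II introduces the degree of a piecewise-constant function, and Section III shows how tests lower it. Section IV bounds the topology of functions computed by small trees. Section V contains the main theorem and its consequences.

**Example I.1.** Consider $G_m=\max(y_1,\dots,y_m,\min(x_1,\dots,x_m))$. By inclusion–exclusion,

$$G_m=\sum_{\emptyset\ne S\subseteq\{1,\dots,m\}}(-1)^{|S|-1}\max\big(y_1,\dots,y_m,\ x_i: i\in S\big).$$

Only one term has $2m$ arguments, so the arity is $2m$ by [2], [3]. A tree can test the $m^2$ inequalities $y_j>x_i$ one after another. At the first success it computes $\max_j y_j$, and if all tests fail it computes $\min_i x_i$. With (2), we get

$$2^m\le L(G_m)\le(m^2+1)2^{m-1}.$$

Thus the factor $1/2$ in (2) cannot be improved.

**Example I.2.** The function $\sum_{j=1}^m\max(0,\min(x_0-j,\ j+1-x_0,\ x_j))$ has $3m+1$ pieces. Its arity is at most 3, because each summand depends on two variables. Yet the differences of its gradients span $\mathbb R^{m+1}$. So the upper bounds in (2) and (3) cannot come from a single projection to a small dimension.

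## II. Degree of piecewise-constant functions

An affine-linear function is a *piece* of a CPWL function $F$ if it agrees with $F$ on a non-empty open set. We write $q(F)$ for the number of pieces, which is finite. A *flat* is a non-empty affine subspace. The direction space of a flat $X$ is $\vec X$, and the linear part of an affine-linear function $\ell$ is $\vec\ell$.

**Definition II.1.** A *tree* is a finite rooted binary tree with a non-constant affine-linear *test* at each inner node and an affine-linear *label* at each leaf. An input $x$ moves down according to the signs of the tests, and each node has a fixed rule for the value zero. The output is the label of the leaf reached, evaluated at $x$. The *cell* of a leaf is the open polyhedron given by the strict inequalities on its path.

A tree computes a CPWL function $F$, with suitable rules for zeros, as soon as each label agrees with $F$ on its cell. Indeed, choose a vector $v$ parallel to no test hyperplane, treat $x$ like $x+\varepsilon v$ for small $\varepsilon>0$, and use continuity. From now on we ignore ties.

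**Definition II.2.** An *arrangement* $\mathcal A$ is a finite set of non-constant affine-linear functions with distinct zero sets. Its *chambers* are the components of the complement of these zero sets. A *piecewise-constant (PC) function on $\mathcal A$* assigns to each chamber a value in a real vector space. A point $p$ of a flat $X$ is *generic in $X$* if every $\ell\in\mathcal A$ that vanishes at $p$ vanishes on $X$.

We identify PC functions that agree outside finitely many hyperplanes. A *flag* of length $r$ is a sequence $\mathcal H=(H_1\supset\dots\supset H_r)$ of flats with $\operatorname{codim}H_i=i$. Following [4], the *delta function* $\Delta_f(H_1)$ is the jump of $f$ across $H_1$. It is a PC function on $H_1$. Recursively, $\Delta_f(\mathcal H)$ is the jump of $\Delta_f(H_1,\dots,H_{r-1})$ across $H_r$. Its sign depends on a choice of sides.

**Theorem II.3** ([4, Theorem III.3]). *A CPWL function $F$ has arity at most $k+1$ if and only if $\Delta_{\nabla F}(\mathcal H)$ is constant for every flag of length $k$. Equivalently, it is zero for every flag of length $k+1$.*

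We evaluate delta functions on small cubes. A *frame* $\varphi=(p;v_1,\dots,v_r)$ consists of a point and linearly independent vectors. For $s\in\{\pm1\}^r$ and small $\varepsilon>0$, put

$$z(s)=p+s_1\varepsilon v_1+s_2\varepsilon^2v_2+\dots+s_r\varepsilon^rv_r.$$

If $\ell(p)\ne0$, then the sign of $\ell(z(s))$ does not depend on $s$. If $\ell(p)=0$ and $t$ is the first index with $\vec\ell(v_t)\neq0$, then

$$\operatorname{sgn}\ell(z(s))=s_t\operatorname{sgn}\vec\ell(v_t).\tag{4}$$

We call $t$ the *leading index* of $\ell$.

**Definition II.4.** Let $f$ be a PC function on $\mathcal A$, and assume that no $\ell\in\mathcal A$ vanishes on $p+\operatorname{span}(v_1,\dots,v_r)$. The *trace* of $f$ is the function $f^\varphi(s)=f(z(s))$, regarded as a multilinear polynomial in $s$. Its *top coefficient* is

$$[f]_\varphi=2^{-r}\sum_s s_1\cdots s_r\,f^\varphi(s).$$

We call $\varphi$ a *frame at $X$* if $p$ is generic in the flat $X$ and $v_1,\dots,v_r$ span a complement of $\vec X$.

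For a frame at $X$, the trace is always defined. Put $H_i=X+\operatorname{span}(v_1,\dots,v_{r-i})$. Unrolling the recursion for the delta function gives

$$\Delta_f(\mathcal H)(p)=\pm2^r[f]_\varphi.\tag{5}$$

Every flag, together with any generic point of its last member, arises in this way.

A set $S\subseteq\mathcal A$ is *independent* if the linear parts of its elements are linearly independent. We write $\mu_S=\prod_{\ell\in S}\operatorname{sgn}\ell$. The next lemma is essentially due to Varchenko and Gelfand [16]; we include a short proof.

**Lemma II.5.** *For a PC function $f$ on $\mathcal A$ and $k\ge0$, the following are equivalent:*

(a) *$f$ is a linear combination, with vector coefficients, of products of at most $k$ signs of affine-linear functions.*

(b) *$\Delta_f(\mathcal H)=0$ for all flags of length $k+1$.*

(c) *$f=\sum_Sc_S\mu_S$, where $S$ runs over the independent subsets of $\mathcal A$ with $|S|\le k$.*

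*Proof.* Clearly (c) implies (a). Under (a), enlarge $\mathcal A$ by the hyperplanes that occur. By (4), all traces have degree at most $k$, and (5) gives (b). We derive (c) from (b) by induction on $k$, and for fixed $k$ on $|\mathcal A|$.

*Base:* If $k=0$ or $\mathcal A=\emptyset$, then $f$ has no jumps and is constant.

*Step:* Let $H$ be the zero set of some $\ell\in\mathcal A$. The jump of $f$ from $\ell<0$ to $\ell>0$ is a PC function on the arrangement that $\mathcal A\setminus\{\ell\}$ induces on $H$. Its delta functions of length $k$ vanish. By induction it equals $\sum c_S\mu_S|_H$, where $|S|\le k-1$, $\ell\notin S$, and $S\cup\{\ell\}$ is independent. The function

$$f-\tfrac12\sum c_S\mu_{S\cup\{\ell\}}$$

has no jump across $H$, so it is a PC function on $\mathcal A\setminus\{\ell\}$. It still satisfies (b), and the induction hypothesis applies. □

The least such $k$ is the *degree* $\deg f$.

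Now let $F$ be a CPWL function with $q$ pieces. Let $\mathcal A$ consist of the non-constant differences of pieces, one for each zero set, so that $|\mathcal A|\le q^2/2$. On a chamber, distinct pieces nowhere agree, so by continuity $F$ coincides there with a single piece. Assigning this piece to the chamber defines the *piece function* $f$ of $F$. It takes values in the vector space of affine-linear functions.

**Lemma II.6.** *Let $F$ have arity $a$ and piece function $f$.*

(a) *Let $\varphi$ be a frame at a flat $X\ne\mathbb R^n$, with base point $p$. Then all values of $f^\varphi$ agree with $F$ on a neighbourhood of $p$ in $X$. In particular, $[f]_\varphi$ vanishes on $X$.*

(b) *We have $\deg f=a-1$ and $a\le q$.*

*Proof.* Since $p$ is generic in $X$, the closure of the chamber of $z(s)$ contains a neighbourhood of $p$ in $X$. On this closure $F=f^\varphi(s)$. This proves (a).

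By (a), the values of $\Delta_f(H_1)$ vanish on $H_1$. Hence so do the values of $\Delta_f(\mathcal H)$ for every flag that starts with $H_1$. Such a value is zero exactly when its gradient is zero. Thus $\Delta_f$ and $\Delta_{\nabla F}$ vanish on the same flags of positive length, and Theorem II.3 gives $\deg f=a-1$. Finally, an independent subset of $\mathcal A$ has at most $q-1$ elements. □

## III. Lowering the degree

Throughout this section, $F$, $q\ge 2$, $\mathcal A$ and $f$ are as above. We fix $k\ge1$, a non-empty open set $C$, and a PC function $h$ on $\mathcal A$ such that

$$\deg h\le k\qquad\text{and}\qquad h=f\ \text{ on }C.$$

Write $h$ as in Lemma II.5(c). Group the terms with $|S|=k$ by the common zero set $X_S$ of $S$, which is a flat of codimension $k$. Move every group whose sum has degree less than $k$ into a remainder, together with the terms with $|S|<k$. We obtain

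$$h=\sum_{X\in\mathcal X}h_X+h',\qquad h_X=\sum_{X_S=X}c_S\mu_S,\qquad \deg h_X=k,\quad\deg h'<k.\tag{6}$$

The number of sets $S$ in these groups, and hence $|\mathcal X|$, is at most $q^{2k}/2$.

**Lemma III.1.** *For every $X\in\mathcal X$, there are a basis $\bar v_1,\dots,\bar v_k$ of $\mathbb R^n/\vec X$ and an affine-linear function $c_X\neq0$ such that $[h_X]_\varphi=c_X$ for every frame $\varphi=(p;v_1,\dots,v_k)$ with $p\in X$ and $v_t\in\bar v_t$. If $X$ meets $C$, then $c_X$ vanishes on $X$.*

*Proof.* Traces of $h_X$ are taken with respect to the functions $\ell$ that occur in it. Since $\deg h_X=k$, some frame with $k$ vectors has a non-zero top coefficient $c_X$. By (4), a term $\mu_S$ contributes to it only if all elements of $S$ vanish at $p$ and have distinct leading indices. Hence $p\in X$, and the vectors form a basis modulo $\vec X$. The first claim follows because $h_X$ is invariant under translation by $\vec X$.

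If $X$ meets $C$, choose $p\in C$ generic in $X$. Each term of another group has a factor that does not vanish at $p$. Thus $c_X=[h]_\varphi=[f]_\varphi$, and Lemma II.6(a) applies. □

We call a flat $X$ *transversal* to a linear subspace $V$ if $\vec X+V=\mathbb R^n$. The following lemma connects the top degree with the number of pieces.

**Lemma III.2.** *Let $Y\subseteq C$ be a flat, let $X\in\mathcal X$ be transversal to $\vec Y$, and put $Y'=X\cap Y$. If no other $X'\in\mathcal X$ satisfies $X'\cap Y=Y'$, then*

$$q(F|_Y)\ge2\,q(F|_{Y'}).$$

*Proof.* It suffices to show that each piece $\gamma$ of $F|_{Y'}$ is the restriction of two distinct pieces of $F|_Y$. Choose $p$ generic in $Y'$ such that $F|_{Y'}=\gamma$ near $p$. By transversality, the basis of Lemma III.1 has representatives $v_1,\dots,v_k\in\vec Y$. Let $w_1,\dots,w_e$ be a basis of a complement of $\vec Y$. Then

$$\varphi=(p;v_1,\dots,v_k,w_1,\dots,w_e)$$

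is a frame at $Y'$. Since $p\in C$, we have $f^\varphi=h^\varphi$. Put $g(s)=f^\varphi(s_1,\dots,s_k,1,\dots,1)$.

We compute the coefficient of $s_1\cdots s_k$ in $g$ from (6). The remainder $h'$ contributes nothing. A term $\mu_S$ contributes only if the elements of $S$ vanish at $p$ and have the leading indices $1,\dots,k$. Then they vanish on $Y'$, and their linear parts are independent on $\vec Y$. So $X_S\cap Y=Y'$, and the hypothesis gives $X_S=X$. Every function occurring in $h_X$ has leading index at most $k$. Therefore the coefficient is $c_X$.

The function $c_X$ is non-zero and vanishes on $X$. By transversality it does not vanish on $Y$. Hence the restrictions $g(s)|_Y$ are not all equal.

Finally, $g(s)$ agrees with $F$ on the closure of the chamber of $z(s,1,\dots,1)$. This closure contains the point $p+\sum_{t\le k}s_t\varepsilon^tv_t$, which is generic in $Y$. So it contains a neighbourhood of that point in $Y$, and $g(s)|_Y$ is a piece of $F|_Y$. It extends $\gamma$ by Lemma II.6(a). □

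The hypothesis of Lemma III.2 fails when two flats merge on $Y$. In that case we gain in a different way, because the number of directions decreases.

**Lemma III.3.** *Let $V$ be a linear subspace with $C+V=C$. There is a subspace $V'\subseteq V$ with*

$$\dim V-\dim V'\le2k^2\log^2q$$

*such that no $X\in\mathcal X$ is transversal to $V'$.*

*Proof.* Let $N(V)$ be the number of distinct spaces $\vec X\cap V$, where $X\in\mathcal X$ is transversal to $V$. We construct $V_1\subseteq V$ with

$$\dim V-\dim V_1\le k\log q\qquad\text{and}\qquad N(V_1)\le N(V)/2.\tag{7}$$

Since $C+V_1=C$, the construction can be repeated. Initially $N(V)\le q^{2k}/2$, so $N$ reaches zero after at most $2k\log q$ rounds. This proves the lemma.

*Step 1:* We choose $x_0\in C$ such that distinct flats of $\mathcal X$ transversal to $V$ have distinct intersections with $Y_0=x_0+V$. Suppose that two such flats $X\ne X'$ have the same intersection. Then $\vec X\cap V=\vec X'\cap V$ and $x_0\in(X\cap X')+V$. The last flat has dimension

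$$\dim(X\cap X')+\dim V-\dim(\vec X\cap V)<\dim X+\dim V-\dim(\vec X\cap V)=n.$$

So it suffices that $x_0$ avoids finitely many proper flats. Note that $Y_0\subseteq C$.

*Step 2:* As long as some $X\in\mathcal X$ satisfies the hypotheses of Lemma III.2 for $Y_i$, put $Y_{i+1}=X\cap Y_i$. Each step lowers the dimension by $k$ and at least halves the number of pieces. Since $q(F|_{Y_0})\le q$, the process stops at some $Y_b$ with $b\le\log q$. Put $V_1=\vec Y_b$. This gives the first inequality in (7).

*Step 3:* Let $X\in\mathcal X$ be transversal to $V_1$. Because the process has stopped, there is $X'\in\mathcal X\setminus\{X\}$ with $X'\cap Y_b=X\cap Y_b$. Thus $\vec X'\cap V_1=\vec X\cap V_1$. This space has codimension $k$ in $V_1$, so $X'$ is also transversal to $V_1$, and both flats are transversal to $V$.

If $\vec X'\cap V=\vec X\cap V$, then $X\cap Y_0$ and $X'\cap Y_0$ have the same direction and a common point. They would be equal, contrary to Step 1. Hence every space counted by $N(V_1)$ arises, by intersection with $V_1$, from at least two spaces counted by $N(V)$. This gives the second inequality in (7). □

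**Lemma III.4.** *Let $V'$ be as in Lemma III.3. There are at most $q^{2k}/2$ non-constant affine-linear functions, all invariant under $V'$, such that on each of their chambers $h$ agrees with a PC function on $\mathcal A$ of degree less than $k$.*

*Proof.* Let $S$ occur in a group $h_X$. Since $X$ is not transversal to $V'$, there is a non-trivial combination $w_S=\sum_{\ell\in S}\lambda_\ell\ell$ whose linear part vanishes on $V'$. It is non-constant because $S$ is independent.

Fix $\eta\in\{\pm1\}$, and choose $\eta_\ell\in\{\pm1\}$ with $\eta\lambda_\ell=\eta_\ell|\lambda_\ell|$. On the half-space $\eta w_S>0$, at least one $\eta_\ell\ell$ is positive at each point. Therefore

$$\prod_{\ell\in S}(1-\eta_\ell\operatorname{sgn}\ell)=0$$

on this half-space. Expanding the product expresses $\mu_S$ through the $\mu_T$ with $T\subsetneq S$. Once the signs of all $w_S$ are fixed, we substitute these expressions into (6). □

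## IV. Homogeneous trees

A tree on a real vector space $Z$ of dimension $k$ is *homogeneous* if all its tests and labels are linear. Suppose that it computes a continuous function $G$.

Let $\Sigma$ be a complete simplicial fan in $Z$ such that no test takes both signs on one cone. Such a fan is obtained by triangulating a sufficiently fine central arrangement. The function $G$ is linear on each cone. We fix a generator of each ray, call these generators *vertices*, and regard $\Sigma$ as a triangulation of the sphere $S^{k-1}$.

**Definition IV.1.** The function $G$ is *non-degenerate* if $G(v)\ne0$ for every vertex $v$. In this case, $\Lambda(G)$ is the subcomplex of $\Sigma$ induced by the vertices with $G(v)<0$.

We use reduced homology with rational coefficients, where $\tilde H_{-1}(\emptyset)=\mathbb Q$.

**Lemma IV.2.** *If a homogeneous tree with $L$ leaves computes a continuous non-degenerate function $G$, then $\tilde H_j(\Lambda(G))=0$ for all $j\ge\lfloor\log L\rfloor$.*

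*Proof.* We use induction on $L$, for all dimensions and all fans as above at once. Write $\Lambda=\Lambda(G)$.

*Base:* Let $L=1$. If $k=0$, then $\Lambda$ is empty. Otherwise $G$ is a non-zero linear function. The open hemisphere $G<0$ deformation retracts onto $\Lambda$, by shrinking the barycentric coordinates of the other vertices to zero. So $\Lambda$ is contractible.

*Step:* Let $\ell$ be the test at the root. Let the subtrees for $\ell>0$ and $\ell<0$ have $L_+$ and $L_-$ leaves, and put $r_\pm=\lfloor\log L_\pm\rfloor$. We may assume $L_+\ge L_-$, so that

$$\lfloor\log L\rfloor\ge\max(r_+,\,r_-+1).\tag{8}$$

Call a vertex *upper*, *lower* or *equatorial* according to whether $\ell$ is positive, negative or zero on it. Upper and lower vertices are never adjacent. For a non-equatorial vertex $v$, put $t_v=G(v)/|\ell(v)|$. Subtracting a small generic linear function from $G$ and from all labels does not change $\Lambda$. So we may assume that the numbers $t_v$ are distinct on each side of the equator.

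For an upper or lower vertex $v$, the function $G-t_v|\ell|$ is linear on each cone containing $v$, and it vanishes at $v$. It descends to a continuous function $G_v$ on $Z/\mathbb Rv$. The quotient fan is the link of $v$ in $\Sigma$, and $G_v$ is non-degenerate on it. The complex $\Lambda(G_v)$ is induced, within this link, by the equatorial vertices $u$ with $G(u)<0$ and the vertices $u$ on the side of $v$ with $t_u<t_v$.

To obtain a tree for $G_v$, run the given tree on $y+Rv$ for large $R$. Each test that is non-zero at $v$ has a fixed outcome and can be removed, together with its other branch. The remaining tests descend to $Z/\mathbb Rv$. So do the labels of the non-empty cells, after subtracting $\pm t_v\ell$; the other labels are irrelevant. The root test is among those removed, so at most $L_\pm$ leaves remain. By induction,

$$\tilde H_j(\Lambda(G_v))=0\qquad\text{for }j\ge r_\pm,\tag{9}$$

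where the sign is that of $\ell(v)$.

Let $\Lambda'$ be induced by the vertices of $\Lambda$ and all upper vertices. Let $\Lambda''$ be obtained from $\Lambda'$ by deleting all lower vertices. We can build $\Lambda'$ from $\Lambda$ by adding the upper vertices with $t_v>0$, in increasing order of $t_v$. We can also build it from $\Lambda''$ by adding the lower vertices with $t_v<0$, again in increasing order.

In both cases, adding $v$ attaches a cone over $\Lambda(G_v)$. The relative homology of this step in degree $j$ is $\tilde H_{j-1}(\Lambda(G_v))$. By (9) and the exact sequences of triples,

$$H_{j+1}(\Lambda',\Lambda)=0\ \text{ for }j\ge r_+,\qquad H_j(\Lambda',\Lambda'')=0\ \text{ for }j\ge r_-+1.\tag{10}$$

Let $B$ be the subcomplex induced by the equatorial vertices with $G>0$. The complexes $\Lambda''$ and $B$ are induced by complementary vertex sets of the closed hemisphere $\ell\ge0$. Hence $\Lambda''$ is a deformation retract of the hemisphere with $B$ removed. This is a closed ball with part of its boundary removed, so $\Lambda''$ is contractible.

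Now let $j\ge\lfloor\log L\rfloor$. By (8) and (10), we have $\tilde H_j(\Lambda')=0$, and $\tilde H_j(\Lambda)$ injects into $\tilde H_j(\Lambda')$. □

Next we show that a non-zero delta function forces non-zero homology. Up to sign and boundary conventions, the function $\chi$ in the proof is the convex chain that [21] associates with $G$. We need no result from that theory.

**Lemma IV.3.** *Let $Z=\mathbb R^k$ with $k\ge1$, and let $G$ and $\Sigma$ be as above. Assume that the piece function of $G$ has a non-zero top coefficient on the standard frame $(0;e_1,\dots,e_k)$. Then there is a linear function $\alpha$ such that $G-\alpha$ is non-degenerate and $\Lambda(G-\alpha)$ has non-zero reduced homology.*

*Proof.* For a maximal cone $\sigma$, let $g_\sigma$ be the piece of $G$ on $\sigma$, and let $M_\sigma$ be the matrix whose columns are the vertices of $\sigma$. If the columns can be ordered so that $M_\sigma$ is upper triangular, let $\tau(\sigma)$ be the product of the signs of the diagonal entries in that order. Otherwise put $\tau(\sigma)=0$.

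The indicator function of $\sigma$ is $\prod_i\frac12(1+\operatorname{sgn}u_i)$, where the $u_i$ are the rows of $M_\sigma^{-1}$. These rows have distinct leading indices exactly when $M_\sigma^{-1}$ is upper triangular after reordering the vertices. Inversion preserves upper triangularity and the signs on the diagonal. By (4), the top coefficient of this indicator function is $2^{-k}\tau(\sigma)$. So the hypothesis says that $\sum_\sigma\tau(\sigma)g_\sigma\ne0$. Consequently, some piece $g$ satisfies

$$\sum_{\sigma:\,g_\sigma=g}\tau(\sigma)\ne0.\tag{11}$$

On the dual space, consider the PC function

$$\chi(\alpha)=\sum_{\sigma\in\Sigma}(-1)^{\dim\sigma}\prod_{v\text{ vertex of }\sigma}\frac{1+\operatorname{sgn}(\alpha(v)-G(v))}{2},$$

where the sum includes the zero cone. When $G-\alpha$ is non-degenerate, $-\chi(\alpha)$ is the reduced Euler characteristic of $\Lambda(G-\alpha)$.

We compute the top coefficient of $\chi$ on the frame $(g;e_k^*,\dots,e_1^*)$, which uses the dual basis in reverse order. The function $\alpha\mapsto\alpha(v)-G(v)$ vanishes at $g$ exactly when $g(v)=G(v)$. Its leading index is then determined by the last non-zero coordinate of $v$. So a cone contributes only if it is maximal, $g_\sigma=g$, and $M_\sigma$ is upper triangular after reordering. Its contribution is $(-1/2)^k\tau(\sigma)$.

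By (11), the top coefficient is non-zero. Hence $\chi(\alpha)\ne0$ for some $\alpha$ for which $G-\alpha$ is non-degenerate. □

## V. Minimal trees

We need two known bounds for point location.

**Lemma V.1.** *Let $N\ge1$ hyperplanes in $\mathbb R^m$ be given. Among the trees whose cells meet none of them, there is*

(a) *one with at most $(N+1)^m$ leaves, and*

(b) *one of depth $O(m^2\log(m+1)\log(N+1))$, with an absolute implied constant.*

*Proof.* For (a), test the hyperplanes in order and skip those that miss the current cell. The leaves are the chambers, and there are at most $\sum_{i\le m}\binom Ni\le(N+1)^m$ of them. Part (b) is the point-location bound of Ezra and Sharir [9], which refines [8]. □

**Theorem V.2.** *There is an absolute constant $c$ with the following property. For every $n$ and every CPWL function $F\colon\mathbb R^n\to\mathbb R$ with arity $a\ge2$ and $q$ pieces,*

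$$\max\big(q,\,2^{\lfloor a/2\rfloor}\big)\le L(F)\le2^{a^5\log^3q}$$

*and*

$$\max(a-1,\,\log q)\le D(F)\le c\,a^8\log^6q.$$

*Proof.* Let $f$ be the piece function of $F$.

Firstly, we prove the lower bounds. Take a tree for $F$ with $L$ leaves and depth $D$. Every piece is a label, so $q\le L\le2^D$. Moreover, $f$ is the sum of the labels multiplied by the indicator functions of their cells. Each indicator function is a product of at most $D$ factors $\frac12(1\pm\operatorname{sgn}\ell)$. Thus $a-1=\deg f\le D$.

Put $k=a-1$. By Lemmas II.5 and II.6 and by (5), there are a flat $X$ of codimension $k$ and a frame $\varphi=(p;v_1,\dots,v_k)$ at $X$ with $[f]_\varphi\ne0$. After moving $p$ slightly within $X$, it is also generic with respect to the tests of the tree. Define a continuous function on $\mathbb R^k$ by

$$G(y)=\lim_{\delta\to0^+}\frac{F(p+\delta\sum_ty_tv_t)-F(p)}{\delta}.$$

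Tests that do not vanish at $p$ have a fixed outcome near $p$. The other tests vanish on $X$, so they restrict to non-zero linear functions of $y$. Replacing the labels by their linear parts, we obtain a homogeneous tree for $G$ with at most $L$ leaves.

The function $[f]_\varphi$ is non-zero and vanishes on $X$. Hence its linear part is non-zero on $\operatorname{span}(v_1,\dots,v_k)$. This restriction is the top coefficient of the piece function of $G$ on the standard frame. By Lemma IV.3, there are $\alpha$ and $j$ with $\tilde H_j(\Lambda(G-\alpha))\ne0$.

The complexes $\Lambda(G-\alpha)$ and $\Lambda(\alpha-G)$ are induced by complementary vertex sets of a triangulated $(k-1)$-sphere. Alexander duality gives

$$\tilde H_{k-2-j}(\Lambda(\alpha-G))\ne0.$$

With our convention, this also holds if one of the two complexes is empty. Both $G-\alpha$ and $\alpha-G$ have homogeneous trees with at most $L$ leaves. Lemma IV.2 therefore yields

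$$j+1\le\lfloor\log L\rfloor\qquad\text{and}\qquad k-1-j\le\lfloor\log L\rfloor.$$

Adding these gives $k\le2\lfloor\log L\rfloor$. Hence $\log L\ge\lceil k/2\rceil=\lfloor a/2\rfloor$.

Secondly, we prove the upper bounds. We build a tree in stages $k=a-1,\dots,1$. Before stage $k$, each current leaf with a non-empty cell $C$ carries

1. a subspace $V$ with $C+V=C$ and $\operatorname{codim}V\le\sum_{j=k+1}^{a-1}2j^2\log^2q$;
2. a PC function $h$ on $\mathcal A$ with $\deg h\le k$ and $h=f$ on $C$.

At the start, $C=V=\mathbb R^n$ and $h=f$. In stage $k$, apply Lemma III.3 at each such leaf. It gives a subspace $V'\subseteq V$ with

$$\operatorname{codim}V'\le\sum_{j=k}^{a-1}2j^2\log^2q\le m:=a^3\log^2q.$$

The functions of Lemma III.4 define at most $q^{2k}-1$ hyperplanes in $\mathbb R^n/V'$. Attach to the leaf a tree from Lemma V.1 for these hyperplanes; if there are none, attach nothing. Every new cell is invariant under $V'$. On it, $f$ agrees with a PC function on $\mathcal A$ of degree at most $k-1$. So both conditions hold for $k-1$.

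After stage 1, the function $f$ is constant on each non-empty cell, and we take its value as the label. Leaves with empty cells get arbitrary labels. The resulting tree computes $F$.

If we use Lemma V.1(a) throughout, then

$$\log L(F)\le\sum_{k=1}^{a-1}2km\log q\le a^5\log^3q.$$

If we use Lemma V.1(b), the depth is $O(a^2m^2\log(m+1)\log q)$. Since $a\le q$, we have $\log(m+1)=O(\log q)$, and so $D(F)=O(a^8\log^6q)$. □

The polynomial relation between $D(F)$ and $a+\log q$ cannot be linear, as the face-counting argument of Yao and Rivest [12] shows.

**Example V.3.** For $m\ge2$, let $P\subset\mathbb R^{2m}$ be a product of $m$ regular $2^m$-gons centred at the origin. Its gauge function $F$ has $q=m2^m$ and $a\le2m+1$, so $a+\log q=O(m)$. The linear regions of $F$ are the cones over the facets of $P$.

Near the origin, a tree of depth $D$ subdivides these regions into at most $2^D$ closed cones, each with at most $2^D$ faces. Each of the $2^{m^2}$ vertices of $P$ spans an extreme ray of one of these cones. Hence $D(F)\ge m^2/2$.

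The two halves of Theorem V.2 combine into a statement about an arbitrary continuous tree.

**Corollary V.4.** *Suppose that a tree with $L\ge2$ leaves computes a continuous function $F\colon\mathbb R^n\to\mathbb R$. Then $F$ is a linear combination of maxima with at most $2\log L+1$ arguments. Moreover, $F$ is computed by a tree of depth $O(\log^{14}L)$, with a constant independent of $n$.*

*Proof.* Both claims are trivial if $F$ is affine-linear. Otherwise, the lower bounds of Theorem V.2 give $a\le2\log L+1$ and $q\le L$. Insert them into the upper bound for $D(F)$. □

The construction also restricts the shape of the linear regions, that is, of the maximal connected open sets on which $F$ is affine-linear.

**Corollary V.5.** *Let $F\colon\mathbb R^n\to\mathbb R$ be a CPWL function with arity $a$ and $q$ pieces. Every point lies on a flat of codimension at most $a^3\log^2q$ on which $F$ is affine-linear. If $F$ has a bounded linear region, then $a^3\log^2q\ge n$.*

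*Proof.* We may assume $a\ge2$. Every point $x$ lies in the closure of a non-empty cell $C$ of the tree constructed for Theorem V.2. The function $F$ is affine-linear on this closure, which contains $x+V$. Every linear region contains a non-empty cell. If that cell is bounded, then its subspace $V$ is zero. □
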